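# Extreme Level Fluctuations in Gaussian Random Matrices with Any Number of "Times"

Claude

*Autonomous unpublished manuscript*

## Abstract

Brézin and Zee computed the smoothed correlation between the spectra of a Gaussian random matrix at two values of its external parameters. We prove that, in the bulk of the spectrum, this correlation also governs the extreme fluctuations. Take any finite family of normalized linear combinations of independent $N\times N$ GOE ($\beta=1$) or GUE ($\beta=2$) matrices. At inverse temperature $1\le b\le cN$, the expected log-partition function of the level counting function is within $Cb^2$ of that of a Gaussian field with the Brézin–Zee covariance, cut off at a scale of order $b/N$. The constant does not depend on the size or geometry of the family.

We give two applications. For a fixed number of parameters $y$, with decorrelation of order $|y-y'|^\gamma$ and no Markov assumption, we find the maximum of the counting function at a fixed bulk energy up to a bounded error. For rational $\gamma$ we do the same for the joint maximum over parameters and bulk energies, and also for the log-determinant. For every $1\le d=o(N^2)$, we show that the largest number of positive eigenvalues in the span of $d+1$ independent matrices is $N/2+(1+o(1))\pi^{-1}\sqrt{d/\beta}\,\log(N/\sqrt d)$.

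## I. Introduction

The levels of a disordered system move when external parameters are varied. Brézin and Zee [1] regarded the parameters as "times". They allowed any number of them and a general law of decorrelation, and computed the smoothed correlations of the level density and the level current.

Such correlations describe typical fluctuations. Here we ask what happens when the parameters are tuned, after the disorder is drawn, so as to push as many levels as possible through a given energy. The tuned matrix is highly atypical. We show that the covariance found in [1] nevertheless determines the answer.

Let $\varphi_1,\dots,\varphi_n$ be independent $N\times N$ matrices, real symmetric ($\beta=1$) or hermitean ($\beta=2$), with density proportional to $e^{-\beta N\operatorname{tr}\varphi^2/4}$. Put $\nu=2/\beta-1$. For a unit vector $x\in\mathbb R^n$ let
$$\varphi(x)=\sum_a x_a\varphi_a .\tag{1.1}$$
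Every Gaussian time-dependent ensemble of [1], observed at finitely many times, has this form, with $x\cdot x'=e^{-u}$. With $\rho$ the semicircle density on $[-2,2]$, define for $\operatorname{Im}z>0$
$$L(x,z)=\operatorname{tr}\log(z-\varphi(x))-N\!\int\!\log(z-\lambda)\rho(\lambda)\,d\lambda .\tag{1.2}$$
On the real axis $L(x,E+i0)=\ell(x,E)+i\pi h(x,E)$. Here $\ell$ is the centred $\log|\det(E-\varphi(x))|$, and
$$h(x,E)=\#\{\text{eigenvalues of }\varphi(x)\text{ above }E\}-N\!\int_E^2\!\rho .\tag{1.3}$$
Differences of $h$ count the levels carried through $E$ by the current of [1].

We fix $\kappa>0$ and call $E=2\cos\theta$, $0<\theta<\pi$, a bulk energy if $\sin\theta\ge\kappa$. For a resolution $0<\sigma\le1/2$ put $\zeta=e^{i\theta}$, $t=1-\sigma$, and
$$L_\sigma(x,E)=L\big(x,\ \zeta/\sqrt t+\sqrt t\,\bar\zeta\big).\tag{1.4}$$
We compare this with the Gaussian field
$$Y_\sigma(x,E)=\frac\nu2\log(1-t\bar\zeta^2)+\sum_{k\ge1}\sqrt{\frac{2t^k}{\beta k}}\;\bar\zeta^{\,k}\,\xi_k(x),\tag{1.5}$$
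where the $\xi_k$ are independent centred real Gaussian fields with covariance $(x\cdot x')^k$. If $t\,x\cdot x'=e^{-u}$, then
$$\operatorname{Cov}\big(\operatorname{Im}Y_\sigma(x,E),\operatorname{Im}Y_\sigma(x',E')\big)=\frac1{2\beta}\log\frac{\operatorname{ch}u-\cos(\theta+\theta')}{\operatorname{ch}u-\cos(\theta-\theta')} .\tag{1.6}$$
This is the logarithm in Eq. (3.6) of [1], with angles measured from the edge of the spectrum.

Let $T$ be any finite set. Attach to each $\tau\in T$ a weight $w_\tau>0$, a unit vector $x_\tau$, a bulk energy $E_\tau$ and a complex number $c_\tau$ with $|c_\tau|\le b$. For a random function $X$ on $T$ define the quenched free energy
$$F[X]=\mathbb E\log\sum_{\tau\in T}w_\tau e^{X(\tau)} .\tag{1.7}$$
Our results are as follows.

**(1.) Theorem 1.** *There are constants $C_0,C$, depending only on $\kappa$, such that for $b\ge1$ and $C_0b/N\le\sigma\le1/2$,*
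$$\big|F[\operatorname{Re}(cL_\sigma)]-F[\operatorname{Re}(cY_\sigma)]\big|\le\frac{Cb^3}{N\sigma}.\tag{1.8}$$

The bound involves neither $n$, nor $|T|$, nor the weights, nor the positions of the $x_\tau$. It contains no power of $\log N$, so it remains useful at the scale of the level spacing.

**(2.) Theorem 2.** *Suppose that the $c_\tau$ are real, $1\le b\le N/(2C_0)$ and $\sigma=C_0b/N$. Then the unsmoothed counting function satisfies*
$$\big|F[c\,\pi h]-F[c\operatorname{Im}Y_\sigma]\big|\le Cb^2,\tag{1.9}$$
*with $C$ depending only on $\kappa$.*

**(3.)** Next let the matrix depend on $d$ times $y\in[0,1]^d$. We allow infinitely many $\varphi_a$ and take unit vectors $x(y)\in\ell^2$ such that, for some $0<\gamma\le2$ and some constant $C_*$,
$$x(y)\cdot x(y')=e^{-u(y,y')},\qquad C_*^{-1}|y-y'|^\gamma\le u(y,y')\le C_*|y-y'|^\gamma .\tag{1.10}$$
We use the continuous version of $\varphi(x(y))$. The exponent $\gamma$ is the one in the current correlation $-\gamma/t^2$ of [1]. Dyson's Brownian motion has $\gamma=1$, and smooth dependence has $\gamma=2$.

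**Theorem 3.** *Assume (1.10), with $d,\gamma,C_*$ fixed. Let $\mathcal J\subset(-2,2)$, $D$ and $\mathcal O$ be as in one of two cases:*

*(a) $\mathcal J$ is a single point, $d\ge1$, $D=d/\gamma$, and $\mathcal O=\pm\pi h$;*

*(b) $\mathcal J$ is a closed interval of positive length, $d\ge0$, $\gamma$ is rational, $D=1+d/\gamma$, and $\mathcal O=\pm\pi h$ or $\mathcal O=\ell$.*

*Then $M=\sup_{y,\,E\in\mathcal J}\mathcal O(x(y),E)$ satisfies $\mathbb E|M-m_N|=O(1)$ as $N\to\infty$, where*
$$m_N=\frac1{\sqrt\beta}\Big(\sqrt{2D}\,\log N-\frac3{2\sqrt{2D}}\log\log N\Big).\tag{1.11}$$

**(4.)** The number of times may also grow, almost up to the number of matrix elements.

**Theorem 4.** *Fix $E\in(-2,2)$ and let $1\le d=d_N=o(N^2)$. Then*
$$\frac{\max_{x\in S^d}h(x,E)}{\sqrt d\,\log(N/\sqrt d)}\longrightarrow\frac1{\pi\sqrt\beta}\qquad\text{in }L^1 .\tag{1.12}$$

At $E=0$ this gives the largest number of positive eigenvalues in a random linear space of matrices of dimension $d+1$.

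We now compare with earlier work. Gaussian fluctuations of smooth statistics at finitely many times are well established [2]. For a single matrix, the law of the maximum was conjectured in [3]. For circular ensembles, tightness and convergence in law are known [4]. For the Gaussian ensembles, the leading order was obtained in [5,6], and the second order for the characteristic polynomial in [7]. Tightness is listed as open in [6]; it is the case $d=0$ of Theorem 3.

With time dependence, the closest work is that of Bourgade and Falconet [8]. They use the determinantal structure of unitary Brownian motion ($\beta=2$, $d=\gamma=1$) to obtain multiplicative chaos and the leading order of the maximum. No such structure is available under (1.10).

The maximum in (1.12) enters the topology of random intersections of quadrics, where Lerario and Lundberg [9] bounded it by $N^\epsilon$ for fixed $d$. Large deviations of the index of one matrix were computed in [10].

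Several of our tools are borrowed:

- interpolation of free energies [11];
- resolvents along characteristics [12], including the Riccati equation for a product of two resolvents [13];
- loop equations under a bias and at microscopic scales [8,14];
- Föllmer's drift [15];
- the control of selection bias by mutual information [16].

The new point is that an index drawn from the Gibbs measure of (1.7) reveals only $O(b^2j)$ information about the last $j$ dyadic scales of the matrices, however large $T$ is. We combine this with local laws that hold under any bias of that strength and lose no logarithm.

We treat only Gaussian matrices and bulk energies, and we do not identify the limit law of $M-m_N$. Rationality of $\gamma$ in Theorem 3(b) is used only to quote a lower bound for Gaussian fields.

Section II estimates Green's functions under a bias. Section III bounds the information and proves Theorem 1. Section IV removes the smoothing, controls the current and proves Theorem 2. Theorems 3 and 4 are proved in Sections V and VI. The Appendix collects facts about Gaussian fields. In Sections II–IV, constants depend only on $\kappa$.

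## II. Green's Functions under a Bias

We build the matrices gradually. Let $H^a_s$ be independent matrix Brownian motions with $H^a_1$ distributed as $\varphi_a$, and put $H_s(x)=\sum_ax_aH^a_s$. The variable $s$ is auxiliary and unrelated to the external times. The real coordinates form a standard Brownian motion $B_s$, with filtration $\mathcal F_s$.

Write $\langle M\rangle=N^{-1}\operatorname{tr}M$ and $\|M\|^2=\langle MM^*\rangle$. For any complex matrix $M$,
$$dH(x)\,M\,dH(x')=(x\cdot x')\Big(\langle M\rangle+\frac\nu NM^T\Big)ds .\tag{2.1}$$
Also $\operatorname{tr}MH_s(x)=\mathsf v(M,x)\cdot B_s$, for a complex vector with $|\mathsf v(M,x)|\le\sqrt2\,|x|\,\|M\|$.

A *probe* is a pair $(x,\zeta)$ with $|x|=|\zeta|=1$ and $|\operatorname{Im}\zeta|\ge\kappa$. For $0\le s<1$ set
$$\sigma_s=1-s,\quad z=\zeta+s\bar\zeta,\quad G=(z-H_s(x))^{-1},\quad g=\langle G\rangle,\quad\delta=g-\bar\zeta .$$
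Since $\operatorname{Im}z=\sigma_s\operatorname{Im}\zeta$, the Ward identity gives
$$\|G\|_{\rm op}\le\frac C{\sigma_s},\qquad\|G\|^2=\frac{|\operatorname{Im}g|}{\sigma_s|\operatorname{Im}\zeta|}\le\frac{1+C|\delta|}{\sigma_s}.\tag{2.2}$$
Itô's formula gives
$$dG=G\,dH\,G+\Big(\delta\,G^2+\frac\nu NG^3\Big)ds,\qquad\delta_0=0 .\tag{2.3}$$

Fix $t<1$. A *bias* is a probability $\mathbb Q=p(B_t)\,\mathbb P$, where $p$ is positive, bounded and smooth and $\nabla\log p$ grows at most polynomially. Put
$$p_s(B_s)=\mathbb E[p(B_t)\mid\mathcal F_s],\qquad v_s=\nabla\log p_s(B_s),\qquad I_s=\mathbb E_{\mathbb Q}|v_s|^2 .$$
By Girsanov's theorem, $B_s-\int_0^sv_r\,dr$ is a Brownian motion under $\mathbb Q$. The process $v_s$ is a $\mathbb Q$-martingale, because $\nabla p_s(B_s)$ is a $\mathbb P$-martingale. Hence $I_s$ is continuous and nondecreasing. Itô's formula for $\log p_s$ gives
$$\mathbb E_{\mathbb Q}\log\frac{p_t}{p_s}=\frac12\int_s^tI_r\,dr .\tag{2.4}$$
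We also use $\mathbb Q_r=p_r(B_r)\mathbb P$. It agrees with $\mathbb Q$ on $\mathcal F_r$ and has no drift afterwards.

**Lemma 1.** *For any probe and $r\le s\le t$,*
$$\mathbb E_{\mathbb Q_r}|\delta_s|^2\le C\epsilon_s^2,\qquad\text{where }\ \epsilon_s^2=\frac{1+\sigma_sI_s}{(N\sigma_s)^2}.\tag{2.5}$$
*In particular this holds under $\mathbb Q$.*

*Proof.* Put $P=sg-\zeta$, so that $sg^2-zg+1=\delta P$. The imaginary parts of $g$ and $\zeta$ have opposite signs, so $|P|\ge\kappa+s|\operatorname{Im}g|$. Consequently $s\|G\|^2\le C|P|/\sigma_s$ and $s|\delta|\le|P|+2\le C|P|$.

Gaussian integration by parts reads $\mathbb E_{\mathbb Q_r}[B_sf(B_s)]=\mathbb E_{\mathbb Q_r}[s\nabla f+rv_rf]$. Apply it to
$$zg-1=\langle HG\rangle=N^{-1}\mathsf v\cdot B_s,\qquad\mathsf v=\mathsf v(G,x),$$
multiplied by $\psi=\bar\delta/P$. This gives
$$\mathbb E_{\mathbb Q_r}|\delta|^2=-\frac1N\,\mathbb E_{\mathbb Q_r}\big[s\nu\psi\langle G^2\rangle+s\,\mathsf v\cdot\nabla\psi+r\psi\,\mathsf v\cdot v_r\big].$$
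We have $|\nabla\psi|\le C|\nabla g|/|P|\le C\|G\|/(N\sigma_s|P|)$. So the right side is at most
$$C\,\mathbb E_{\mathbb Q_r}\Big[\frac{|\delta|}{N\sigma_s}+\frac1{(N\sigma_s)^2}+\frac{|\delta|\,|v_r|}{N\sqrt{\sigma_s}}\Big].$$
Cauchy–Schwarz and $I_r\le I_s$ finish the proof. ∎

For two probes $(x_1,\zeta_1)$ and $(x_2,\zeta_2)$ put
$$q=x_1\cdot x_2,\qquad A_s=\langle G_1G_2\rangle,\qquad a_s=\frac1{\zeta_1\zeta_2-sq}.\tag{2.6}$$
The function $a_s$ is a sum of ladder graphs, as in [1].

**Lemma 2.** *Let $\Lambda^2=\sup_{s\le t}(1+\sigma_sI_s)(\sigma_t/\sigma_s)^{1/4}$. For any two probes,*
$$\mathbb E_{\mathbb Q}|A_t-a_t|\le\frac{C\Lambda}{N\sigma_t^2}.\tag{2.7}$$

*Proof.* Put $\Delta=|\delta_1|+|\delta_2|$ and
$$\hat\epsilon_s=\frac\Lambda{N\sigma_t}\Big(\frac{\sigma_t}{\sigma_s}\Big)^{7/8}\ge\epsilon_s .$$
By (2.2), $|A|\le(1+C\Delta)/\sigma_s$, and clearly $|a|\le1/\sigma_s$. So Lemma 1 gives (2.7) if $\hat\epsilon_t>1$, and we assume $\hat\epsilon_t\le1$. Replacing $(x_2,\zeta_2)$ by $(-x_2,-\zeta_2)$ changes the signs of $A$ and $a$, so we also assume $q\ge0$.

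There are two cases.

- (i) $\zeta_1,\zeta_2$ lie in the same half-plane. Then $\kappa\le|a|^{-1}\le2$. Put $\mu=0$ and $\chi=1$.
- (ii) They lie in opposite half-planes. Put $\mu=1/(z_2-z_1)$ and $\chi=(1-q)|a|$.

In both cases $|\mu|\le C/\sigma_s$ and $(1-q)/2\le\chi\le1$. Let $\alpha=\mu(\bar\zeta_1-\bar\zeta_2)$, so that $\dot\mu=\mu\alpha$. In case (ii), $\alpha=1/(\zeta_1\zeta_2-s)$ and $|a-\alpha|\le\chi/\sigma_s$. Define
$$\Theta=G_1G_2-\mu(G_1-G_2),\qquad\mathcal E=A-a-\mu(\delta_1-\delta_2)=\langle\Theta\rangle-(a-\alpha).$$
In case (ii), $\Theta$ vanishes when $x_1=x_2$. This is what will save a logarithm. We shall prove, first in case (i) and then in case (ii), that
$$\mathsf e_s:=\sigma_s\,\mathbb E_{\mathbb Q}|\mathcal E_s|\le C\hat\epsilon_s\qquad(s\le t).\tag{2.8}$$
Together with Lemma 1, this implies (2.7).

*The equation for $\mathcal E$.* Write $H_i=H_s(x_i)$. By (2.1) and (2.3),
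$$\begin{aligned}dA={}&\langle G_1G_2G_1dH_1\rangle+\langle G_2G_1G_2dH_2\rangle\\&+\Big[qA^2+\delta_1\langle G_1^2G_2\rangle+\delta_2\langle G_1G_2^2\rangle+\frac\nu N\big\langle G_1^3G_2+G_1G_2^3+q(G_1G_2)^2\big\rangle\Big]ds .\end{aligned}$$
Subtract $da=qa^2ds$ and $d[\mu(\delta_1-\delta_2)]$. We get $\mathcal E_0=0$ and
$$d\mathcal E=\mathsf m\cdot dB+\big[q(A+a)\mathcal E+\mathcal D\big]ds,\tag{2.9}$$
where
$$\mathsf m\cdot dB=\langle\Theta G_1dH_1\rangle+\langle G_2\Theta\,dH_2\rangle-\mu\langle G_2G_1(dH_1-dH_2)\rangle,$$
$$\begin{aligned}\mathcal D={}&\mu(\delta_1-\delta_2)\big(a-\alpha-(1-q)(A+a)\big)+\delta_1\langle G_1\Theta\rangle+\delta_2\langle\Theta G_2\rangle\\&+\frac\nu N\big\langle\Theta(G_1^2+G_1G_2+G_2^2)-(1-q)(G_1G_2)^2\big\rangle .\end{aligned}$$

Let $R^2=\sigma_s^3\big(\|\Theta\|^2+(1-q)\|G_1G_2\|^2\big)$. By (2.2), $R^2\le C(1+\Delta)$, and hence $R\sqrt{1+\Delta}\le C(R+\Delta)$. Since $\|G_2G_1\|=\|G_1G_2\|$ and $|x_1-x_2|^2=2(1-q)$, it follows that
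$$|\mathsf m|\le\frac{CR}{N\sigma_s^{5/2}},\qquad\sigma_s^2|\mathcal D|\le C\Big(\Delta+\frac1{N\sigma_s}\Big)(\chi+\Delta+R).\tag{2.10}$$

*The size of $R$.* We claim that
$$\mathbb E_{\mathbb Q}R^2\le C\varrho_s^2,\qquad\text{where }\ \varrho_s^2=\chi_s+\hat\epsilon_s+\mathsf e_s .\tag{2.11}$$
In case (i) this is clear. In case (ii) put $W=H_1-H_2$ and $\omega=z_2-z_1$. The resolvent identity gives
$$G_1WG_2=G_1-G_2-\omega G_1G_2=-\omega\Theta,$$
$$\langle G_1WG_2W\rangle=\langle G_1W\rangle-\langle G_2W\rangle-\omega k,\qquad k=g_1-g_2-\omega A=-\omega\langle\Theta\rangle .$$
By the Ward identity,
$$\|G_1WG_2\|^2\le C\sigma_s^{-2}\,\big|\langle(G_1-G_1^*)W(G_2-G_2^*)W\rangle\big| .$$
When the right side is expanded, the terms with a single resolvent cancel. Let primes refer to the pair $(x_1,\zeta_1),(x_2,\bar\zeta_2)$, which falls under case (i). Since $|\omega'|\le|\omega|$, we obtain
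$$\|\Theta\|^2\le C\sigma_s^{-2}\big(|\langle\Theta\rangle|+|k'|/|\omega|\big).$$
Moreover
$$k'=\delta_1-\bar\delta_2-\omega'\mathcal E'+\omega'\Big(\frac1{\zeta_1\bar\zeta_2-s}-\frac1{\zeta_1\bar\zeta_2-sq}\Big),$$
and the last bracket is $O(1-q)$. Therefore
$$R^2\le C\big(\chi+\Delta+\sigma_s|\mathcal E|+\sigma_s|\mathcal E'|\big).$$
Lemma 1 and case (i) of (2.8) now give (2.11).

*Integration.* Put $\mathcal Z=\sigma_s|a|^{-1}\mathcal E$. Since $\frac d{ds}\log|a|=\operatorname{Re}qa$, the coefficient of $\mathcal Z$ in its own drift has real part
$$q\operatorname{Re}A-1/\sigma_s\le C\Delta/\sigma_s .$$
Also $\sigma_s|\mathcal E|\le C(1+\Delta)$, so $\sigma_s|\mathcal E|\le C(\sqrt{\sigma_s|\mathcal E|}+\Delta)$. Thus (2.5), (2.10), (2.11) and Cauchy–Schwarz yield
$$\sigma_s^2\,\mathbb E_{\mathbb Q}\Big[|\mathsf m||v|+|\mathcal D|+\frac{\Delta|\mathcal E|}{\sigma_s}\Big]\le C\hat\epsilon_s\varrho_s,\qquad\sigma_s^3\,\mathbb E_{\mathbb Q}|\mathsf m|^2\le C\hat\epsilon_s^2\varrho_s^2 .$$
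Apply Itô's formula under $\mathbb Q$ to $(|\mathcal Z|^2+\vartheta^2)^{1/2}$, whose gradient is at most $1$ and whose Hessian is at most $1/\vartheta$. Optimizing over the constant $\vartheta>0$ gives, for $r\le t$,
$$\mathsf e_r\le C\int_0^rf_s\frac{ds}{\sigma_s}+C\Big(\int_0^rf_s^2\frac{ds}{\sigma_s}\Big)^{1/2},\qquad f_s=\frac{|a_r|}{|a_s|}\,\hat\epsilon_s\varrho_s .\tag{2.12}$$

Let $\lambda=\sigma_s/\sigma_r\ge1$. From $|a_s|^{-1}\le|a_r|^{-1}+r-s$ we get $|a_r|/|a_s|\le\lambda$. In both cases we also have $\sqrt{\chi_s}\,|a_r|/|a_s|\le C\sqrt\lambda$. Let $K=\sup_{s\le t}\mathsf e_s/\hat\epsilon_s$, which is finite. Since $\hat\epsilon_s=\hat\epsilon_r\lambda^{-7/8}\le\lambda^{-7/8}$,
$$f_s\le C\hat\epsilon_r\big(\lambda^{-3/8}+\sqrt{1+K}\,\lambda^{-5/16}\big).$$
Then (2.12) gives $K\le C\sqrt{1+K}$, which proves (2.8). ∎

## III. The Price of Choosing the Parameters

For a probe with $\operatorname{Im}\zeta>0$ define
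$$\Phi_s=\operatorname{tr}\log(z-H_s(x))-N\Big(\log\zeta+\frac s2\bar\zeta^2\Big).$$
Then $\Phi_0=0$, and Itô's formula gives
$$d\Phi=-\operatorname{tr}(G\,dH)-\Big(\frac N2\delta^2+\frac\nu2\langle G^2\rangle\Big)ds .\tag{3.1}$$
For $|\omega|>1$ in the upper half-plane, $\int\log(\omega+\omega^{-1}-\lambda)\rho(\lambda)d\lambda=\log\omega+\frac12\omega^{-2}$. Hence, if we realize $\varphi=H_t/\sqrt t$, then $\Phi_t=L_{\sigma_t}$.

Let $X_s(\tau)=\operatorname{Re}c_\tau\Phi_s(\tau)$. Let $U(\tau)\ge0$ be smooth functions of $B_t$ with polynomially bounded gradients; they will be needed in Section IV. Consider the Gibbs weights
$$p(\tau)=Z^{-1}w_\tau e^{X_t(\tau)+U(\tau)},\qquad\sum_\tau p(\tau)=1 .$$
Write $p_s(\tau)=\mathbb E[p(\tau)\mid\mathcal F_s]$ and $\mathbb E^*f=\mathbb E\sum_\tau p(\tau)f(\tau)$.

Conditionally on the sampled index being $\tau$, the law of $B$ is the bias $\mathbb Q^\tau$ with density $p(\tau)/\mathbb Ep(\tau)$. A bar on $I$ or $\epsilon^2$ denotes the average over $\tau$ with weights $\mathbb Ep(\tau)$. By (2.4), the information that $\tau$ carries about the increments after time $s$ is
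$$\mathcal I(s)=\mathbb E^*\log\frac p{p_s}=\frac12\int_s^t\bar I_r\,dr .$$

**Lemma 3.** *If $C_0$ is large enough, $b\ge1$ and $N\sigma_t\ge C_0b$, then for $s\le t$*
$$\mathcal I(s)\le2\,\mathbb E^*U+Cb^2\log(\sigma_s/\sigma_t).\tag{3.2}$$

*Proof.* Since $\sum_\tau p_s\log(p/p_s)\le0$,
$$\mathcal I(s)\le\mathbb E\sum_\tau(p-p_s)\log\frac p{p_s}=\mathbb E\sum_\tau(p-p_s)(X_t-X_s+U).$$
The equality holds because $\sum_\tau(p-p_s)=0$ and $p-p_s$ is orthogonal to $\mathcal F_s$-measurable variables. The terms with $U$ contribute at most $\mathbb E^*U$.

The other two terms are averages of $X_t-X_s$ under $\mathbb Q^\tau$ and under $\mathbb Q^\tau_s$. Put $J=\sigma_r\bar I_r$ and $\bar\epsilon=\sqrt{1+J}/(N\sigma_r)$. By (3.1), (2.2), Lemma 1 and Cauchy–Schwarz, together they are at most
$$Cb\int_s^t\Big[\sqrt{(1+\bar\epsilon)J}+\frac{1+J}{N\sigma_r}+1+\bar\epsilon\Big]\frac{dr}{\sigma_r}.$$
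Using $N\sigma_r\ge C_0b$, we bound $Cb$ times the bracket by
$$C\Big[b\sqrt J+\sqrt b\,(1+J)^{3/4}+\frac{1+J}{C_0}+b\Big]\le\frac J4+C'b^2,$$
once $C_0$ is large. The term $J/4$ integrates to $\mathcal I(s)/2$, and (3.2) follows. ∎

Now take $U=0$ and sample two indices independently from $p$. Given $(\tau,\tau')$, the law of $B$ is the bias with density proportional to $p(\tau)p(\tau')$. By positivity of relative entropy, the information carried by the pair is at most
$$\mathbb E\sum_{\tau,\tau'}p(\tau)p(\tau')\log\frac{p(\tau)p(\tau')}{p_s(\tau)p_s(\tau')}=2\mathcal I(s).$$
The corresponding function $\bar I^{(2)}_s$ is nondecreasing, so $(t-s)\bar I^{(2)}_s\le4\mathcal I(s)$. Lemma 3, with continuity at $s=t$, gives
$$\sigma_s\bar I_s^{(2)}\le Cb^2\big(1+\log(\sigma_s/\sigma_t)\big).$$
Define $s_j\geq 0$ by $\sigma_{s_j}=2^j\sigma_t$, for those $j\ge0$ for which this is possible. For each pair, monotonicity gives $\Lambda^2\le1+2\sum_j2^{-j/4}\sigma_{s_j}I_{s_j}$. Therefore
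$$\sum_{\tau,\tau'}\mathbb E[p(\tau)p(\tau')]\,\Lambda^2(\tau,\tau')\le Cb^2 .\tag{3.3}$$

**Proof of Theorem 1.** Let $\xi_k(x;\cdot)$ be Brownian motions, independent for different $k$ and independent of $B$, with covariance $(x\cdot x')^k$ per unit time. Put
$$\Psi_s=\frac\nu2\log(1-s\bar\zeta^2)+\sum_{k\ge1}\sqrt{\frac2{\beta k}}\;\bar\zeta^k\,\xi_k(x;s^k).$$
Then $\Psi_{1-\sigma}$ has the law of $Y_\sigma$. The drift of $\Psi$ is $-\frac\nu2(\zeta^2-s)^{-1}$. For two probes, the covariation rate of $\Psi$ is $\frac2\beta qa_s$, while that of $\Phi$ is $\frac2\beta qA_s$. Complex conjugation amounts to replacing $\zeta$ by $\bar\zeta$.

For $0\le t\le1-\sigma$ set
$$\phi(t)=F\big[\operatorname{Re}c\,(\Phi_t+\Psi_{1-\sigma}-\Psi_t)\big].$$
The endpoint values are the two free energies in (1.8). Itô's formula for $\Phi$ and Gaussian integration by parts for $\Psi$ give
$$\phi'(t)=-\mathbb E^*\operatorname{Re}c\Big[\frac N2\delta^2+\frac\nu2\Big(\langle G^2\rangle-\frac1{\zeta^2-t}\Big)\Big]+\frac12\,\mathbb E\sum_{\tau,\tau'}p(\tau)p(\tau')\big[\mathcal C(\tau,\tau)-\mathcal C(\tau,\tau')\big].$$
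Here $p$ is the Gibbs measure of the interpolating field, and
$$\mathcal C(\tau,\tau')=\frac q\beta\operatorname{Re}\big[c_\tau c_{\tau'}(A-a)+c_\tau\bar c_{\tau'}(A'-a')\big],$$
where $A',a'$ are formed with the second probe conjugated.

Condition on $\Psi$. This only changes the weights $w_\tau$, so (3.3) holds. Apply Lemmas 1 and 2 under the bias of each pair $(\tau,\tau')$ and average; terms with one index are marginals of the law of the pair. The result is
$$|\phi'(t)|\le CbN\frac{b^2}{(N\sigma_t)^2}+Cb^2\frac b{N\sigma_t^2}.$$
Integration over $0\le t\le1-\sigma$ gives (1.8). ∎

## IV. Unsmoothed Density and Current

In this section $t=1-\sigma$, $1/N\le\sigma\le1/2$ and $\varphi=H_t/\sqrt t$. Put
$$U_0(x,E)=C_1N\sigma\sqrt{1+|\delta_t|^2}.\tag{4.1}$$

**Lemma 4.** *If $C_1$ is large enough, then for $|E'-E|\le\sigma$*
$$|\pi h(x,E')-\operatorname{Im}L_\sigma(x,E)|\le U_0,\qquad\ell(x,E')\le\operatorname{Re}L_\sigma(x,E)+U_0 .$$
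*Moreover, the average of $\ell(x,\cdot)$ over any interval of length $\sigma$ containing $E$ is at least $\operatorname{Re}L_\sigma(x,E)-U_0$.*

*Proof.* Let $z$ be the point in (1.4). Then $\operatorname{Im}z\asymp\sigma$ and $|E'-z|\le C\sigma$. For real $\lambda$ put
$$f=\log(E'+i0-\lambda)-\log(z-\lambda)-\frac{E'-z}{z-\lambda}.$$
Each of $\operatorname{Re}f$, $|\operatorname{Im}f|$ and the average of $|\operatorname{Re}f|$ over the interval is at most $C\sigma^2/|z-\lambda|^2$. When $|z-\lambda|$ exceeds a large multiple of $\sigma$, this is Taylor's formula. Otherwise all three quantities are bounded above by a constant.

Sum over the eigenvalues and use
$$\Big|\sum_\lambda(z-\lambda)^{-1}\Big|\le N|g_t|,\qquad\sum_\lambda|z-\lambda|^{-2}\le N\|G_t\|^2,$$
together with (2.2). The centring terms differ by at most $N|E'-z|$, since the Stieltjes transform of $\rho$ is bounded by $1$. ∎

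To pass from finite sets to a continuum of parameters we must also control the current. Let $e$ be a unit vector orthogonal to $x$, and let $V=H_s(e)$. Under $\mathbb P$ it is independent of $H=H_s(x)$. With $\eta=\sigma_s\operatorname{Im}\zeta>0$ and $\Gamma=-\operatorname{Im}G=\eta GG^*$, define
$$J_1=\operatorname{tr}GV,\qquad J_2=\sigma_s\operatorname{tr}G^2V,\qquad Q=\langle\Gamma V\Gamma V\rangle,$$
$$S_s=1+Q+\sigma\big(|J_1|^2+|J_2|^2\big).$$
At time $t$, the derivatives with respect to $x$ in the direction $e$ satisfy
$$|\partial_eL_\sigma|+|\partial_eU_0|\le C(|J_1|+|J_2|)\le C\sqrt{S_t/\sigma}.\tag{4.2}$$

**Lemma 5.** *For any bias, with $\mathcal K=\int_0^t(\sigma/\sigma_s)^{1/2}I_s\,ds$,*
$$\mathbb E_{\mathbb Q}|\delta_t|\le C\Big(1+\frac{\mathcal K}{(N\sigma)^2}\Big),\qquad\mathbb E_{\mathbb Q}\log S_t\le C(1+\mathcal K)^{3/4}.\tag{4.3}$$

*Proof.* By (2.2) and (2.3), the quadratic variation of $\delta$ grows at rate at most $C(1+|\delta|)/(N^2\sigma_s^3)$. Its drift under $\mathbb Q$ is bounded in modulus by
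$$C(1+|\delta|^2)/\sigma_s+C|v|^2/(N\sigma_s)^2 .$$
So for $t-\sigma\le s\le t$, Lemma 1 gives
$$\mathbb E_{\mathbb Q}|\delta_t|\le C\epsilon_s+\frac C\sigma\int_{t-\sigma}^t(1+\epsilon_r^2)\,dr .$$
Averaging over $s$ proves the first bound.

For the second bound, (2.1) and (2.3) give
$$dJ_1=\operatorname{tr}(G\,dV)+\operatorname{tr}(GVG\,dH)+\big[\delta J_2/\sigma_s+\nu\langle G^3V\rangle\big]ds,$$
$$\begin{aligned}dJ_2={}&\sigma_s\operatorname{tr}(G^2dV)+\sigma_s\operatorname{tr}\big((GVG^2+G^2VG)\,dH\big)\\&+\big[(\langle G^2\rangle-1/\sigma_s)J_2+2N\sigma_s\delta\langle G^3V\rangle+3\nu\sigma_s\langle G^4V\rangle\big]ds .\end{aligned}$$
We have $\|GVG\|=\sqrt Q/\eta$, and the same holds with either $G$ replaced by $G^*$. So the martingale coefficients of $J_1,J_2$ have norm at most $C\sqrt S/\sigma_s$. For the drifts, (2.2) gives
$$\operatorname{Re}\langle G^2\rangle-\frac1{\sigma_s}\le\frac{C|\delta|}{\sigma_s},\qquad|\langle G^3V\rangle|+\sigma_s|\langle G^4V\rangle|\le C\sigma_s^{-3/2}\sqrt{(1+|\delta|)Q}.$$

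Next,
$$dQ=2\langle\Gamma V\Gamma\,dV\rangle+2\langle V\Gamma V\,d\Gamma\rangle+\langle\Gamma\,dV\,\Gamma\,dV\rangle+\langle d\Gamma\,V\,d\Gamma\,V\rangle .$$
Since $\|MM'\|\le\sqrt N\|M\|\|M'\|$, its martingale coefficient has norm at most
$$\frac CN\big(\|\Gamma V\Gamma\|+\eta\|(GVG)(G^*VG)\|\big)\le\frac{CS}{\sqrt N\sigma_s}.$$
The drift of $Q$ has three parts.

- The drift of $\Gamma$ is at most $C\big(|\delta|/\sigma_s+1/(N\sigma_s^2)\big)\Gamma$ as an operator. Since $V\Gamma V\ge0$, it contributes at most a constant times the same factor times $Q$.
- The third term of $dQ$ contributes at most $2\langle\Gamma\rangle^2\le C+C|\delta|/\sigma_s$.
- By (2.1), the fourth term contributes at most
$$C\Big(|\langle G^2V\rangle|^2+|\langle GVG^*\rangle|^2+\frac Q{N\sigma_s^2}\Big)\le C\,\frac{|J_1|^2+|J_2|^2}{N^2\sigma_s^2}+\frac{CQ}{N\sigma_s^2}.$$

Collect these bounds and use $1/N\le\sigma\le\sigma_s$. We find $dS=S(\mathsf m\cdot dB+f\,ds)$ with
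$$|\mathsf m|\le\frac{C\sqrt\sigma}{\sigma_s},\qquad f\le C+\frac{C\sqrt\sigma}{\sigma_s^{3/2}}\big(1+N\sigma_s|\delta|\big)^{3/2}.$$
As $S_0=1$, Itô's formula and Lemma 1 give
$$\mathbb E_{\mathbb Q}\log S_t\le C+C\int_0^t(1+\sigma_sI_s)^{3/4}\Big(\frac\sigma{\sigma_s}\Big)^{1/2}\frac{ds}{\sigma_s}.$$
The measure $(\sigma/\sigma_s)^{1/2}ds/\sigma_s$ has mass at most $2$, so Hölder's inequality finishes the proof. ∎

These corrections cost little free energy.

**Lemma 6.** *Assume the hypotheses of Theorem 1, with $C_0$ large enough. Let $X=\operatorname{Re}(cL_\sigma)$ and $k\ge0$. If $k>0$, let each $\tau$ also carry a unit vector $e_\tau\perp x_\tau$. Then*
$$F[X+bU_0+k\log S_t]\le F[X]+C(bN\sigma+k^4),\qquad F[X-bU_0]\ge F[X]-CbN\sigma .\tag{4.4}$$

*Proof.* Let $U=bU_0+k\log S_t$. By convexity, $F[X+U]-F[X]\le\mathbb E^*U$, where $\mathbb E^*$ refers to the Gibbs measure of $X+U$. Let $\bar{\mathcal K}$ be the average of $\mathcal K$ over $\tau$. Summing (3.2) over dyadic scales gives $\bar{\mathcal K}\le C(\mathbb E^*U+b^2)$. On the other hand, (4.3) gives
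$$\mathbb E^*U\le CbN\sigma+\frac{Cb}{N\sigma}\bar{\mathcal K}+Ck(1+\bar{\mathcal K})^{3/4}.$$
Since $b/(N\sigma)\le1/C_0$ is small, these two inequalities imply the first bound.

For the second, convexity gives $F[X-bU_0]\ge F[X]-b\,\mathbb E^*U_0$, now for the Gibbs measure of $X$. For that measure $\bar{\mathcal K}\le Cb^2$, and (4.3) applies again. ∎

**Proof of Theorem 2.** By Lemma 4, $c\pi h$ lies between $X-bU_0$ and $X+bU_0$, where $X=\operatorname{Re}(-icL_\sigma)$. Apply Lemma 6 with $k=0$, and then Theorem 1. ∎

## V. Finitely Many Times

We prove Theorem 3. Constants may now depend on all its data. Take $c=\mp i$ if $\mathcal O=\pm\pi h$, and $c=1$ if $\mathcal O=\ell$. Put
$$b=17\sqrt{\beta D/\log2}+1,\qquad\sigma=2C_0b/N,\qquad X^\pm=\operatorname{Re}(cL_\sigma)\pm U_0 .$$
The Gaussian field $\mathcal Y=\operatorname{Re}(cY_\sigma)$ has bounded mean. For $x\cdot x'\ge0$, (1.5) gives
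$$\operatorname{Cov}\big(\mathcal Y(x,E),\mathcal Y(x',E')\big)=\frac1\beta\log\frac1{\sigma+|x-x'|^2+|E-E'|}+O(1),\tag{5.1}$$
with an error depending only on $\kappa$.

Measure separations in $[0,1]^d\times\mathcal J$ by $\operatorname{dist}=|y-y'|^\gamma+|E-E'|$. Halve this box repeatedly, always cutting the side that is longest in this sense. The $2^j$ boxes of generation $j$ have diameter of order $2^{-j/D}$. Stop at the first generation $j_*$ whose diameter is at most $\sigma$, and call its boxes cells. Then $2^{j_*}\asymp N^D$.

*Upper bound.* Consider a cell with centre $(y_0,E)$. Put
$$k=1+4d/\gamma,\qquad f(x)=\exp\big(bX^+(x,E)/2k\big).$$
By Lemma 4, $e^{b\mathcal O}\le f(x(y))^{2k}$ throughout the cell. By (4.2), $|\partial_ef|\le Cf\sqrt{S_t/\sigma}$.

Subdivide the $y$-range of the cell dyadically. For each of the $2^{id}$ pieces of level $i$, join the image under $x(\cdot)$ of its centre to that of its parent's centre by an arc of a great circle. The arc has length at most $C\sqrt\sigma\,2^{-i\gamma/2}$. Integrating along these arcs and using Hölder's inequality,
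$$\sup_{\rm cell}e^{b\mathcal O}\le Cf(x(y_0))^{2k}+C\sum_{i\ge1}2^{-ik\gamma/2}\sum_{\text{arcs of level }i}\operatorname{Av}_{\rm arc}\big(f^{2k}S_t^k\big),$$
where $e$ is the tangent to the arc. Thus
$$\sup_{\rm cell}e^{b\mathcal O}\le\int e^{bX^++k\log S_t}\,d\mu_{\rm cell}.\tag{5.2}$$
Here $\mu_{\rm cell}$ is a deterministic measure of bounded mass on pairs $(x,e)$ with $|x-x(y_0)|\le C\sqrt\sigma$.

We apply Lemma 6 and Theorem 1 to the sum of (5.2) over all cells, adding one index with $c_\tau=0$ and $w_\tau=1$. To stay with finite sets, keep finitely many levels and replace the averages by Riemann sums. The bounds are uniform and pass to the limit by Fatou's lemma.

It remains to estimate the resulting Gaussian expression. Suppose two points belong to cells whose last common ancestor has generation $j$. By (5.1), their covariance is at least $j\log2/(\beta D)-C$. The variances are at most $j_*\log2/(\beta D)+C$.

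By (A.1) in the Appendix, we may therefore replace $\mathcal Y$, at bounded cost, by a binary branching random walk with $j_*$ generations and step variance $\log2/(\beta D)$. Its centring in (A.2), multiplied by $\sqrt{\log 2/(\beta D)}$, is $m_N+O(1)$. So (A.2) gives
$$b\,\mathbb E(M-m_N)_+\le\mathbb E\log\big(1+e^{b(M-m_N)}\big)\le C.\tag{5.3}$$

*Lower bound.* We construct a grid $T$ with boundedly many points per cell, and a bijection $\psi:T\to\{0,\dots,n-1\}^m$. Here $m$ is fixed, $n^m\asymp N^D$, and
$$|\psi(\tau)-\psi(\tau')|/n\le C\operatorname{dist}(\tau,\tau')^{D/m}.\tag{5.4}$$
In case (a), take $m=d$ and the regular grid with $n=\lfloor N^{1/\gamma}\rfloor$.

In case (b), write $\gamma=m_0/m_1$ and take $m=m_0+dm_1$, so that $D/m=1/m_0$. Let $n\asymp N^{1/m_0}$ be a power of $2$. Use $n^{m_0}$ equally spaced energies and $n^{m_1}$ equally spaced values of each $y_a$. The discrete Hilbert curve is a bijection from $\{0,\dots,n^r-1\}$ to $\{0,\dots,n-1\}^r$ under which the images of $i$ and $i'$ are within $C|i-i'|^{1/r}$ of each other. Applying it to each coordinate gives (5.4).

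Let $\mathcal G$ be the field in (A.3), and put $\mathcal Y'=\sqrt{m/(\beta D)}\;\mathcal G\circ\psi$. Then $\mathbb E\max_T\mathcal Y'=m_N+O(1)$. By (5.1) and (5.4), the variances of $\mathcal Y'$ and $\mathcal Y$ differ by $O(1)$, and $\operatorname{Cov}\mathcal Y'\ge\operatorname{Cov}\mathcal Y-C$.

Put $Z_b=\sum_Te^{b(X^--m_N)}$. Lemma 6, Theorem 1 and (A.1), all at inverse temperature $2b$, give
$$\mathbb E\log Z_{2b}\ge2b\,\big(\mathbb E\max\nolimits_T\mathcal Y'-m_N\big)-C\ge-C .$$
Theorem 1 and the comparison with the branching random walk give $\mathbb E\log Z_b\le C$.

By Lemma 4, $M\ge\max_TX^-$. Hence $Z_{2b}\le e^{b(M-m_N)}Z_b$, and so $\mathbb E(M-m_N)\ge-C$. Together with (5.3), this proves Theorem 3. ∎

For fixed $d\ge1$, cover $S^d$ by finitely many small bi-Lipschitz images of a cube. Theorem 3(a) with $\gamma=2$ then gives, with an error bounded in $L^1$,
$$\max_{x\in S^d}h(x,E)=\frac1{\pi\sqrt\beta}\Big(\sqrt d\,\log N-\frac3{2\sqrt d}\log\log N\Big)+O(1).\tag{5.5}$$

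## VI. Many Times

We prove Theorem 4. Constants now depend only on $E$. Put
$$\mathsf L=\log(N/\sqrt d),\qquad m_*=\sqrt{d/\beta}\;\mathsf L,\qquad b=\sqrt{d\,\mathsf L},\qquad\sigma=C_0b/N .$$
Then $\mathsf L\to\infty$, $\log(1/\sigma)\sim\mathsf L$ and $b=o(m_*)$. Let $M=\max_{S^d}\pi h$, and let $\mathcal Y$ be $\operatorname{Im}Y_\sigma$ minus its bounded mean.

*Upper bound.* Let $X^+=\operatorname{Im}L_\sigma+U_0$, which is at least $\pi h$. By the first inequality in (4.2),
$$|\partial_eX^+|\le CN\sigma^{-1}\|H_t(e)\| .$$
The map $e\mapsto H_t(e)$ is a multiple of a standard Gaussian matrix with at most $N^2$ rows and $d+1$ columns. The usual bound on its norm gives
$$\mathbb E\sup_{|e|=1}\|H_t(e)\|\le C(1+\sqrt d/N)\le C .$$
So replacing the sphere by a $\sigma^2$-net $T$ changes $\max X^+$ by at most $CN\sigma\le Cb$ in $L^1$. We can take $\log|T|\le Cd\,\mathsf L=Cb^2$. Lemma 6 and Theorem 1, with one extra index as before, give
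$$\mathbb E(M-m_*)_+\le\frac1b\,\mathbb E\log\Big(1+\sum_Te^{b(X^+-m_*)}\Big)+Cb\le\mathbb E\big(\max\nolimits_{S^d}\mathcal Y-m_*\big)_++Cb .\tag{6.1}$$

By (1.5), $\mathcal Y$ has variance $v\sim\mathsf L/\beta$, and $\mathbb E(\mathcal Y(x)-\mathcal Y(x'))^2\le C|x-x'|^2/\sigma$. Cover $S^d$ by at most $K=(C/\sqrt\sigma)^d$ caps of radius $\sqrt\sigma$. By the Sudakov–Fernique inequality, the expected maximum on each cap is at most $C\sqrt d$. Gaussian concentration and a union bound give
$$\mathbb E\big(\max\mathcal Y-\sqrt{2v\log K}\big)_+\le C\sqrt d+C\sqrt v .$$
Since $\sqrt{2v\log K}\sim m_*$, the right side of (6.1) is $o(m_*)$.

*Lower bound.* Fix a small $r>0$. Let $\mathcal A$ be a maximal $4r$-separated subset of the unit ball of $\mathbb R^d$, so that $(4r)^{-d}\le|\mathcal A|\le r^{-d}$. Put $k=\lfloor\log\sigma/(2\log r)\rfloor$. Let $T\subset S^d$ consist of the points $(w,\sqrt{1-|w|^2})$ with
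$$w=\frac14\sum_{j=0}^{k-1}r^ja_j,\qquad a_j\in\mathcal A .$$
Again $\log|T|\le Cb^2$, so Theorem 2 gives $\mathbb EM\ge\mathbb E\max_T\mathcal Y-Cb$.

If two sequences $(a_j)$ first differ at place $j$, the corresponding points are at least $r^{j+1}/4$ apart. For small $r$, (5.1) then gives
$$\mathbb E(\mathcal Y(x)-\mathcal Y(x'))^2\ge\frac4\beta\,(k-2-j)_+\log\frac1r .$$
The right side is the squared increment of a branching random walk with $k-2$ generations, $|\mathcal A|$ children per vertex and step variance $\frac2\beta\log\frac1r$. Apply Sudakov–Fernique, and in the walk choose the best child at every step. This gives
$$\mathbb E\max_T\mathcal Y\ge(1-o_r(1))(k-2)\sqrt{\frac2\beta\log\frac1r}\,\sqrt{2d\log\frac1{4r}},$$
where $o_r(1)\to0$ as $r\to0$, uniformly in $d$. Letting $N\to\infty$ and then $r\to0$, we obtain $\mathbb EM\ge(1-o(1))m_*$. With the upper bound, this gives $\mathbb E|M-m_*|=o(m_*)$. ∎

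Theorem 1 also shows that the many-time ensemble of [1] is a mean-field spin glass. Fix $\sigma$, $E$ and $c$. Take $T=\{\pm n^{-1/2}\}^n$, $w_\tau=1$ and $c_\tau=c\sqrt n$, with $n\to\infty$ and $n=o(N^2)$. By (1.8), $n^{-1}F[\operatorname{Re}(c_\tau L_\sigma)]$ differs by $O(\sqrt n/N+1/\sqrt n)$ from the free energy per spin of the mixed $p$-spin model with covariance
$$n\sum_{k\ge1}\frac{2t^k}{\beta k}\,\big(\operatorname{Re}c\bar\zeta^k\big)^2\,(x\cdot x')^k .\tag{6.2}$$
Its limit is therefore given by the Parisi formula for that model [18].

## Appendix

**Comparison.** Let $X,X'$ be centred Gaussian fields on a finite set. Suppose that $\operatorname{Var}X\le\operatorname{Var}X'+\Delta$ at every point and $\operatorname{Cov}X\ge\operatorname{Cov}X'-\Delta$ for every pair of points. Then
$$F[X]\le F[X']+\Delta .\tag{A.1}$$
Indeed, let $\mathcal C=\operatorname{Cov}X-\operatorname{Cov}X'$. The derivative of $F[\sqrt s\,X+\sqrt{1-s}\,X']$, with $X,X'$ independent, is
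$$\tfrac12\,\mathbb E\sum_{\tau,\tau'}p(\tau)p(\tau')\big[\mathcal C(\tau,\tau)-\mathcal C(\tau,\tau')\big]\le\Delta .$$

**Branching random walk.** Let $\mathcal S$ be the binary branching random walk with standard Gaussian steps and $j\ge1$ generations. Put
$$\mu_j=\sqrt{2\log2}\,j-\frac3{2\sqrt{2\log2}}\log j .$$
We use the known bound $\mathbb P(\max\mathcal S\ge\mu_j+y)\le C(1+y)e^{-\sqrt{2\log2}\,y}\le C'e^{-y}$ for $y\ge0$; see the proof of Proposition 1.1 in [17]. It implies that for $b\ge17$, uniformly in $j$,
$$\mathbb E\log\Big(1+\sum_{\rm leaves}e^{b(\mathcal S-\mu_j)}\Big)\le C(b).\tag{A.2}$$

To see this, let $l\ge1$ and suppose that at least $e^{16l}$ leaves lie above $\mu_j+y-l$. Prolong each of them by $l$ steps along one branch. Each prolongation gains at least $4l$ with probability at least $e^{-16l}$. So with probability at least $1/2$, the walk of depth $j+l$ exceeds $\mu_j+y+3l\ge\mu_{j+l}+y+l$.

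The supposed event therefore has probability at most $Ce^{-y-l}$. This also holds for $l=0$. Outside all these events the sum in (A.2) is at most
$$\sum_{l\ge1}e^{16l}e^{b(y-l+1)}\le C(b)e^{by}.$$
Integrating over $y$ proves (A.2).

**Lattice fields.** Fix $m$, and let $\mathcal G$ be the centred Gaussian field on $\{0,\dots,n-1\}^m$ with covariance
$$\int_1^ne^{-|v-v'|^2/r^2}\,\frac{dr}r=\log n-\log(1+|v-v'|)+O(1).$$
Theorem 1.2 of [17] applies to every field with a covariance of the form on the right. It states that
$$\mathbb E\max\mathcal G=\sqrt{2m}\,\log n-\frac3{2\sqrt{2m}}\log\log n+O(1).\tag{A.3}$$
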